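\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HK}{\operatorname{HK}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathfrak{C}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\cost}{\mathsf{c}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Path Dependence of Isometric Cone Lifts]{On the Path Dependence of Isometric Cone Lifts in Hellinger-Kantorovich Space}
\author{Claude}
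\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Saidi, Mena and Gunsilius showed that a sufficiently regular Hellinger-Kantorovich (HK) geodesic lifts isometrically to the Wasserstein space of the metric cone, with a radial coordinate that is a function of position and is bounded above and below. We determine how much of this control survives when the lift is continued around a closed geodesic polygon. Let the domain be convex with diameter $D<\pi/2$, put $\gamma=-2\log\cos D$, and base the polygon at a smooth positive density on an interior box. We show that the lift can return with \emph{any} smooth positive radial function $r$ that conserves the mass on the cone, and we find how many sides this takes. In dimension one the answer is $\Var(\log r)/\gamma+O(1)$, where $\Var$ is total variation. In higher dimensions it lies between $n$ and $n+O(1+\sqrt n)$, where $n=\log(\max r/\min r)/\gamma$, however rapidly $r$ oscillates. The implied constants depend only on the dimension. The square root cannot be removed in general. If the domain is a ball and $r$ equals its minimum on the boundary of the box, then a polygon with homeomorphic transport maps and continuous positive growth factors needs at least $n+c\sqrt n$ sides, with $c>0$ depending on the ball.
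\end{abstract}

\maketitle

\section{Introduction}

Populations that move and grow are usually observed through a sequence of snapshots, as in single-cell studies of development \citep{schiebinger}. The Hellinger-Kantorovich distance \citep{lms16,lms18,kmv,chizat} joins consecutive snapshots by geodesics that combine transport with growth, and so turns the data into a geodesic polygon. Each side of the polygon is the projection of a Wasserstein geodesic on the metric cone over the domain. A measure has many lifts to the cone, however, and the optimal ones depend on the pair of measures being compared.

\citet{smg} gave a constructive way to choose the lift along one geodesic. Every particle starts at radius one, follows the velocity field, and has its radius multiplied by the growth it accumulates. Under their regularity assumptions the result is an optimal lift. Its radial law given position is deterministic, and its radii stay in a compact subinterval of $(0,\infty)$. These properties let them identify tangent spaces and import Wasserstein parallel transport. Their update rule makes sense for any sequence of densities. It is therefore natural to ask whether the construction can be improved to one that is consistent, or at least controlled, along polygons.

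Earlier work suggests that the lift will depend on the path. \citet{gv} describe HK geometry as the base of a Riemannian submersion from the automorphism group of the cone, and the procedure above computes horizontal lifts in this picture. In balanced transport the corresponding holonomy is tied to products of optimal maps. \citet{ballantine} proved that every real matrix with positive determinant is a product of five symmetric positive definite matrices. \citet{ag1} showed that products of diffeomorphic optimal maps are dense in the identity component of the diffeomorphism group. They then showed that every element of that component is a finite product of such maps, and applied this to piecewise geodesic loops \citep{ag2}. We know of no asymptotically exact count of the sides needed in either geometry, beyond the linear case.

In this paper we obtain such a count for the HK lift. We work in a convex domain of diameter $D<\pi/2$, and the answer is governed by the number $\gamma=-2\log\cos D$.

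We make three contributions. First, we prove that the logarithm of the radial function has oscillation at most $k\gamma$ after $k$ sides with absolutely continuous vertices. In dimension one the same bound holds for its total variation. Second, we prove that these are the only obstructions to leading order. For a smooth positive density on an interior box, every smooth deterministic lift of the correct total mass is reached by a closed polygon whose sides satisfy the assumptions of \citet{smg}. The number of sides exceeds the lower bound $n$ by $O(1)$ in dimension one and by $O(1+\sqrt n)$ in higher dimensions, with constants that depend only on the dimension. Third, we prove that in a ball the term $\sqrt n$ is necessary for radial functions that equal their minimum on the boundary of the box, provided the transport maps are homeomorphisms and the growth factors are continuous and positive.

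Section \ref{sec:setup} recalls the lifting procedure. Section \ref{sec:main} states the bounds and assembles the construction, and Section \ref{sec:example} gives examples. The longer proofs are collected in Appendix \ref{sec:proofs}.

\section{Setup and Background}\label{sec:setup}

Throughout, $\Omega\subset\R^d$ is compact and convex, with nonempty interior $\Omega^\circ$ and diameter $D<\pi/2$. We set
\[
\ell(t)\triangleq-\log\cos t,\qquad \gamma\triangleq2\ell(D),
\]
and write $\ell(x)=\ell(|x|)$ for a vector $x$. The function $\ell$ is strictly convex, and $\ell(t)/t^2$ is strictly increasing on $(0,\pi/2)$. We write $\osc f=\sup f-\inf f$, and $\Var f$ for the total variation of a function of one variable. The letter $C$ denotes constants that depend only on $d$. Appendix \ref{sec:notation} lists the notation.

\subsection{The Cone and Optimal Pairs}

The cone $\cone_\Omega$ is $\Omega\times[0,\infty)$ with $\Omega\times\{0\}$ collapsed to the apex. Its distance is
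\[
d_\cone\big((x,r),(x',r')\big)^2=r^2+r'^2-2rr'\cos|x-x'|.
\]
A finite measure $\lambda$ on the cone is a \emph{lift} of $\mu$ if the $x$-marginal of $r^2\lambda$ is $\mu$. The distance $\HK(\mu_0,\mu_1)$ is the least Wasserstein distance $W_\cone$ between lifts of $\mu_0$ and $\mu_1$, and Wasserstein geodesics between optimal lifts project to HK geodesics \citep[Theorem 3.6 and Corollary 4.4]{lms16}. The \emph{deterministic} lift of $\mu$ with radial function $r>0$ is
\[
\lambda[\mu,r]\triangleq(\id,r)_\#(r^{-2}\mu).
\]

\begin{thm}[Optimality conditions, {\citet[Section 6]{lms18}}]\label{thm:lms}
Let $\mu_0,\mu_1$ be nonzero, finite and absolutely continuous measures on $\Omega$. The minimizer $\pi$ of the logarithmic entropy transport problem is induced by a map $T$, and its marginals are $\sigma_0\mu_0$ and $\sigma_1\mu_1$ with $0<\sigma_i<\infty$. There is a set $A$ of full $\mu_0$-measure on which $T$ is injective and
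\[
\sigma_0(y)\,\sigma_1(T(x))\ge\cos^2|y-T(x)|\qquad(x,y\in A),
\]
with equality when $x=y$.
\end{thm}

We call $(T,q)$, with $q\triangleq(\sigma_0/\sigma_1\circ T)^{1/2}$, the \emph{optimal pair} from $\mu_0$ to $\mu_1$. It satisfies $T_\#(q^2\mu_0)=\mu_1$. Attaching the radii $\sigma_0^{-1/2}$ and $\sigma_1^{-1/2}$ to the two coordinates of $\pi$ gives an optimal plan on the cone \citep{lms16}.

\subsection{Lifting Polygons}

\begin{defn}[Polygons and their lifts]\label{def:polygon}
A polygon with $k$ sides is a sequence $\mu_0,\dots,\mu_k$ of nonzero, finite and absolutely continuous measures on $\Omega$, joined by geodesics. It is closed at $\mu$ if $\mu_0=\mu_k=\mu$. If $(T_i,q_i)$ is the optimal pair from $\mu_{i-1}$ to $\mu_i$, the lift of the polygon is
\[
\lambda_0=\lambda[\mu_0,1],\qquad \lambda_i=\big((x,r)\mapsto(T_i(x),q_i(x)r)\big)_\#\lambda_{i-1}.
\]
The polygon is regular if each $(T_i,q_i)$ has a continuous version on $\operatorname{supp}\mu_{i-1}$ with $T_i$ injective and $q_i>0$.
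\end{defn}

This is the update in Algorithm 2 of \citet{smg}, where the $\mu_i$ lie on one geodesic. Put $X_0=\id$ and $X_i=T_i\circ X_{i-1}$. Then $\lambda_k=\lambda[\mu_k,r_k]$, where
\begin{equation}\label{eq:radius}
\log r_k\circ X_k=\sum_{i=1}^k\log q_i\circ X_{i-1}\quad\mu_0\text{-a.e.},
\qquad \int r_k^{-2}\,d\mu_k=\mu_0(\Omega).
\end{equation}
The second identity expresses conservation of mass on the cone. By homogeneity of $d_\cone$, each side is lifted optimally: $W_\cone(\lambda_{i-1},\lambda_i)=\HK(\mu_{i-1},\mu_i)$.

\medskip
\noindent\textbf{Admissible Sides.} We call a side \emph{admissible} if it satisfies Assumption 3.14 of \citet{smg}. That is, the geodesic consists of densities supported in a compact subset of $\Omega^\circ$, the optimal maps between its points are injective, and its velocity $(\nabla\varphi_t,\varphi_t)$ is bounded in $W^{1,\infty}$ near that set, uniformly in $t$. The optimal pair is then given by the flow of a Lipschitz field and the growth along it, so polygons with admissible sides are regular.

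\section{Path Dependence via Geodesic Polygons}\label{sec:main}

\subsection{The Number of Sides}

Proposition 3.15 of \citet{smg} bounds the radii in terms of assumed bounds on the reaction field. The spread of the radii in fact obeys a bound that involves only the diameter.

\begin{thm}[Radial spread]\label{thm:lower}
For every polygon with $k$ sides, $\osc(\log r_k)\le k\gamma$ on a set of full $\mu_k$-measure. If $d=1$, then also $\Var(\log r_k)\le k\gamma$ on such a set.
\end{thm}

This follows from Theorem \ref{thm:lms} by the short argument in Appendix \ref{pf:lower}. Our main result is a converse. Fix a closed box $Q\subset\Omega^\circ$, and choose coordinates so that $Q=[0,\alpha_1]\times\dots\times[0,\alpha_d]$. Let $\mu$ have a density that is smooth and positive on $Q$ and zero elsewhere. A \emph{target} is a positive function $r\in C^\infty(Q)$ with $\int r^{-2}d\mu=\mu(Q)$. This normalization is forced by \eqref{eq:radius}, and every positive smooth function has a constant multiple that satisfies it.

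Let $N(r)$ be the least number of sides of a regular polygon, closed at $\mu$, whose lift ends at $\lambda[\mu,r]$. Put
\[
n(r)\triangleq\begin{cases}\Var(\log r)/\gamma,&d=1,\\ \osc(\log r)/\gamma,&d\ge2.\end{cases}
\]

\begin{thm}[Number of sides]\label{thm:main}
For every target $r$,
\[
n(r)\le N(r)\le n(r)+C\big(1+\sqrt{n(r)}\big).
\]
If $d=1$, or if $r$ is nondecreasing in one of the coordinates, then $N(r)\le n(r)+C$. Both upper bounds are achieved by polygons with admissible sides and smooth optimal pairs. The constant $C$ depends only on $d$.
\end{thm}

In particular, no radial bounds $r_{\min}$ and $r_{\max}$ serve all closed polygons at $\mu$. The largest possible value of $\max r_k/\min r_k$ is $(\cos D)^{-2k+O(1)}$. When $d\ge2$, no derivative of $r$ enters the bounds. The next result shows that the error term has the right order.

\begin{thm}[The square root is necessary]\label{thm:sqrt}
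Let $\Omega$ be a ball and $d\ge2$. There is $c>0$, depending only on $\Omega$, such that every target $r$ with $r=\min_Q r$ on $\partial Q$ satisfies
\[
N(r)\ge n(r)+c\sqrt{n(r)}.
\]
\end{thm}

The proof is in Appendix \ref{pf:sqrt}, and its idea is as follows. An interior particle can outgrow a boundary particle at nearly the full rate $\gamma$ only if the two sit near opposite ends of a diameter. Some other boundary particle is then trapped beside the interior one and grows with it. Releasing that particle wastes a fixed amount of growth, while leaving it in place wastes a fixed amount on every side. Balancing the two losses gives the square root.

\subsection{Steps}

We build the polygons of Theorem \ref{thm:main} from cone maps that do not depend on the measure they move. For $\varphi\in C^\infty(\R^d)$ with $1+2\varphi>0$, define the smooth maps
\[
T_\varphi\triangleq\id+\arctan\Big(\frac{|\nabla\varphi|}{1+2\varphi}\Big)\frac{\nabla\varphi}{|\nabla\varphi|},
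\qquad R_\varphi\triangleq\sqrt{(1+2\varphi)^2+|\nabla\varphi|^2},
\]
with $T_\varphi(x)=x$ where $\nabla\varphi(x)=0$. Put $F_\varphi(x,r)\triangleq(T_\varphi(x),R_\varphi(x)r)$. This is the cone exponential of the gradient of $r^2\varphi$ \citep[Proposition 3.3]{smg}.

We call $F_\varphi$ a \emph{step} if $T_{t\varphi}$ has nonvanishing Jacobian on $\R^d$ for all $t\in[0,1]$. Since $|T_{t\varphi}-\id|<\pi/2$, each $T_{t\varphi}$ is then a proper local diffeomorphism of $\R^d$, and hence a diffeomorphism.

\begin{lemma}[Steps give admissible sides]\label{lem:side}
The inverse of a step is a step. Let $F_\varphi$ be a step, and let $\nu\neq0$ be finite and absolutely continuous, with compact support $K$ such that $K\cup T_\varphi(K)\subset\Omega^\circ$. Then the side from $\nu$ to $(T_\varphi)_\#(R_\varphi^2\nu)$ is admissible, and its optimal pair is $(T_\varphi,R_\varphi)$.
\end{lemma}

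\begin{lemma}[Three families of steps]\label{lem:families}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Given $0<c_1<c_2$, there is $\varepsilon>0$ such that $F_\varphi$ is a step whenever $c_1I\le I+\nabla^2\varphi\le c_2I$ and $|\varphi|+|\nabla\varphi|\le\varepsilon$ on $\R^d$.
\item Let $s=\langle x-a,e\rangle$ with $|e|=1$, and let $\tau$ be an increasing diffeomorphism of $\R$ with $|\tau-\id|<\pi/2$. There is a step that replaces $s$ by $\tau(s)$ and fixes the orthogonal coordinates. Its growth factor $R$ depends only on $s$ and satisfies
\[
(\log R)'(s)=(1+\tau'(s))\tan(\tau(s)-s).
\]
The additive constant in $\log R$ can be prescribed.
\item For $a\in\Omega$ and $0<\delta<1$, there is a step that acts on $\{|x-a|\le D\}$ by
\[
T(x)=a+\delta(x-a),\qquad \log R(x)=-\tfrac{1+\delta}{1-\delta}\,\ell\big((1-\delta)(x-a)\big).
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{pf:steps}.

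\subsection{Rearrangement and Growth}

A \emph{configuration} is a pair $(X,\rho)$, where $X:Q\to\Omega^\circ$ is a smooth embedding and $\rho\in C^\infty(Q)$. It records the position and the logarithmic radius of each particle. A step $F_\varphi$ sends it to $(T_\varphi\circ X,\rho+\log R_\varphi\circ X)$, provided the new positions lie in $\Omega^\circ$. Let $\sd$ be the least number of steps between two configurations, possibly infinite. It is symmetric, satisfies the triangle inequality, and is unchanged when the same function is added to both logarithmic radii.

\begin{prop}[Local factorization]\label{prop:local}
There is $m_0$, depending only on $d$, with the following property. If configurations $Z_j$ converge in $C^\infty(Q)$ to a configuration $Z$, then $\sd(Z_j,Z)\le m_0$ for all large $j$.
\end{prop}

This is an HK counterpart of the factorization of \citet{ag2}. The proof, in Appendix \ref{pf:local}, uses the Nash-Moser theorem and the classical device of inverting an underdetermined linear system algebraically \citep[Section 2.3]{gromov}. The proposition turns approximate constructions into exact ones at a fixed price.

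A \emph{slide} is a map $x\mapsto x+g(x)e_i$ with $g\in C_c^\infty(\R^d)$ and $1+\partial_ig>0$. Every smooth map on $Q$ that changes only the coordinate $x_i$, and has positive derivative in it, extends to a slide (Appendix \ref{pf:move}). An embedding $X:Q\to\Omega^\circ$ is \emph{simple} if it is a composition of at most $d$ slides, followed by an affine map with positive determinant. For $a\in\Omega^\circ$ we abbreviate
\[
[X,h]_a\triangleq\big(X,\;h+\ell(X-a)\big).
\]

\begin{prop}[Rearrangement]\label{prop:move}
If $X$ is simple, then $\sd\big([\id,h]_a,[X,h+c]_b\big)\le C$ for all $a,b\in\Omega^\circ$, $h\in C^\infty(Q)$ and $c\in\R$.
\end{prop}

The proof, in Appendix \ref{pf:move}, contracts the configuration until HK maps behave like Brenier maps. It then uses the anisotropic limit of \citet{cgs}, in which Brenier maps become triangular. It remains to price pure growth. For $f\in C^\infty(Q)$, put $\cost(f)\triangleq\sd\big((\id,0),(\id,f)\big)$. The definitions give
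\begin{equation}\label{eq:rules}
\cost(f\pm g)\le\cost(f)+\cost(g),\qquad
\sd\big((X,\rho),(X,\rho+f\circ X)\big)\le\cost(f)\quad\text{if }X(Q)\subset Q.
\end{equation}

\begin{prop}[Cost of growth]\label{prop:growth}
Let $f\in C^\infty(Q)$ and $\omega=\osc f$.
\begin{enumerate}[label=(\alph*)]
\item If $\partial_if\ge0$ for some $i$, then $\cost(f)\le\omega/\gamma+C$.
\item If $d=1$, then $\cost(f)\le\Var(f)/\gamma+C$.
\item If $d\ge2$, then $\cost(f)\le\omega/\gamma+C(1+\sqrt{\omega/\gamma})$.
\end{enumerate}
\end{prop}

Appendix \ref{pf:growth} contains the proof. Part (c) borrows the shifted grids from the superposition theorem of \citet{kolmogorov}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from Theorem \ref{thm:lower} and the continuity of $r$.

Let $K$ be the triangular map of \citet{knothe} from $\mu$ to $r^{-2}\mu$. The two densities are smooth and positive on $Q$ and have the same mass. Hence $K$ is a diffeomorphism of $Q$, its component $K_i$ depends only on $x_1,\dots,x_i$, and $\partial_iK_i>0$. Changing the coordinates in the order $d,d-1,\dots,1$ shows that $K$ is simple.

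Fix $a\in\Omega^\circ$ and put $g=\ell(\cdot-a)$. We have $\osc g\le\gamma$, and $\Var g\le\gamma$ if $d=1$. Thus $\cost(g)\le C$ by Proposition \ref{prop:growth}. Consider the chain
\[
(\id,0),\qquad(\id,g)=[\id,0]_a,\qquad[K,0]_a=(K,g\circ K),\qquad(K,\log r\circ K).
\]
By Proposition \ref{prop:move} and \eqref{eq:rules}, it can be traversed in at most $\cost(\log r)+C$ steps. By Lemma \ref{lem:side}, applying these steps to $\mu$ produces a polygon with admissible sides. Its lift ends at $(K,r\circ K)_\#\mu=\lambda[\mu,r]$. This is a lift of $\mu$, so the polygon is closed. Proposition \ref{prop:growth} with $f=\log r$ now gives the upper bounds.
\end{proof}

\section{Example: Oscillating Lifts and Their Limits}\label{sec:example}

Let $\Omega$ be a fixed ball, and let $\chi\in C_c^\infty(Q^\circ)$ be a nonnegative bump with maximum one, unimodal if $d=1$. Theorems \ref{thm:main} and \ref{thm:sqrt} give the following values of $N(r)$ as $\omega\to\infty$ or $p\to\infty$, with $p$ an integer.

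\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\toprule
$\log r$, up to a constant & $d=1$ & $d\ge2$\\
\midrule
$\omega x_1/\alpha_1$ & $\omega/\gamma+O(1)$ & $\omega/\gamma+O(1)$\\
$\omega\chi$ & $2\omega/\gamma+O(1)$ & $\omega/\gamma+\Theta(\sqrt\omega)$\\
$\sin(2\pi px_1/\alpha_1)$ & $4p/\gamma+O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

The last row bears on the deterministic radial law, which \citet{smg} use to make their tangent projection an isometry. For a bounded number of sides, this property survives limits in dimension one and can be lost in every higher dimension.

\begin{corollary}[Limits of lifts]
Let $\mathcal E_k$ be the set of endpoints of lifts of regular polygons that are closed at $\mu$ and have at most $k$ sides.
\begin{enumerate}[label=(\alph*)]
\item If $d=1$, every weak limit of elements of $\mathcal E_k$ is a deterministic lift of $\mu$.
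\item Let $d\ge2$, and let $\lambda$ be any lift of $\mu$ with total mass $\mu(Q)$ and radii in $[r_{\min},r_{\max}]\subset(0,\infty)$. Put $n=\log(r_{\max}/r_{\min})/\gamma$. Then $\lambda$ lies in the weak closure of $\mathcal E_k$ whenever $k\ge n+C(1+\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem \ref{thm:lower} and the mass identity in \eqref{eq:radius}, the functions $\log r$ have supremum norm and variation at most $k\gamma$. Helly's selection theorem and dominated convergence give the claim.

(b) The measure $r^2\lambda$ has the atomless $x$-marginal $\mu$. Divide $Q$ into small boxes. On each, choose a function whose law under $\mu$ is the radial marginal of $r^2\lambda$ over that box. Refining and smoothing gives smooth $r_j:Q\to[r_{\min},r_{\max}]$ with $(\id,r_j)_\#\mu\to r^2\lambda$ weakly. Hence $\lambda[\mu,r_j]\to\lambda$. The masses converge to $\mu(Q)$, so $c_jr_j$ is a target for some constants $c_j\to1$. Apply Theorem \ref{thm:main} to these targets.
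\end{proof}

\section{Conclusion}

The isometric lift of \citet{smg} remains optimal on each side of a polygon, but it is not determined by the measure beneath it. For a smooth positive density on an interior box, it can return as any smooth deterministic lift of the same total mass, and we have found the required number of sides with its exact leading constant. Several questions remain. Our sides are admissible, but their $W^{1,\infty}$ bounds depend on the target, and we do not know the count when such a bound is prescribed. We have not optimized the additive constants. Finally, the proof of Theorem \ref{thm:sqrt} uses the geometry of the ball, and we do not know whether the square root is necessary in every convex domain.

\appendix

\section{Notation}\label{sec:notation}

\begin{center}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Definition}\\
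\midrule
$\ell$, $\gamma$ & $\ell(t)=-\log\cos t$ and $\gamma=2\ell(\operatorname{diam}\Omega)$.\\
$\lambda[\mu,r]$ & Deterministic lift of $\mu$ with radial function $r$.\\
$(T,q)$ & Optimal transport map and radial growth factor of a side.\\
$N(r)$, $n(r)$ & Least number of sides for the target $r$, and its first-order lower bound.\\
$F_\varphi$, $T_\varphi$, $R_\varphi$ & Cone map generated by $\varphi$, and its two components.\\
$[X,h]_a$ & The configuration $(X,h+\ell(X-a))$.\\
$\sd$, $\cost(f)$ & Least number of steps between configurations, and $\sd((\id,0),(\id,f))$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Consider one side. Write $x'=T(x)$ and $u=-\frac12\log\sigma_0$. For $x,y\in A$, Theorem \ref{thm:lms} gives
\[
\log q(x)=\ell(x-x')-2u(x),\qquad u(y)-u(x)\le\ell(y-x')-\ell(x-x').
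\]
Let $z,v,w\in A$. We bound $u(w)-u(z)$ once directly, and once as the sum of $u(w)-u(v)$ and $u(v)-u(z)$. Discarding nonpositive terms in the second bound, we obtain
\begin{align}
\log q(z)-\log q(w)&\le2\ell(w-z')-\ell(z-z')-\ell(w-w'),\label{eq:two}\\
\log q(z)-\log q(w)&\le2\ell(w-v')+2\ell(v-z').\label{eq:three}
\end{align}
By \eqref{eq:two}, $\osc_A(\log q)\le\gamma$. The measures $(X_i)_\#\mu_0$ and $\mu_i$ have the same null sets, so \eqref{eq:radius} proves the first claim.

Now let $d=1$, and translate so that $\Omega=[0,D]$. For $x<y$ in $A$, two applications of \eqref{eq:two} give
\[
\ell(x'-x)+\ell(y'-y)-2\ell(x'-y)\le\log\frac{q(y)}{q(x)}\le2\ell(y'-x)-\ell(x'-x)-\ell(y'-y).
\]
Comparing the outer terms and using strict convexity of $\ell$ shows that $x'\le y'$. The outer terms are the integrals of the form $\vartheta=\tan(b-a)(da+db)$ along the two paths from $(x,x')$ to $(y,y')$ in the $(a,b)$-plane that consist of one horizontal and one vertical segment. Hence $|\log q(y)-\log q(x)|\le\int|\vartheta|$ along one of these paths.

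For $x_0<\dots<x_m$ in $A$, concatenate the chosen paths. Both coordinates are nondecreasing along the resulting path, so we may parametrize it by $t=a+b\in[0,2D]$. On $[0,D]^2$ we have $|b-a|\le\min\{t,2D-t\}$. Therefore
\[
\sum_j|\log q(x_j)-\log q(x_{j-1})|\le2\int_0^D\tan t\,dt=\gamma.
\]
All the maps $X_i$ are increasing on a common set of full measure, so \eqref{eq:radius} proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}\label{pf:sqrt}

On a side of a regular polygon, \eqref{eq:two} and \eqref{eq:three} hold on the whole support by continuity.

\begin{lemma}[Trapping]\label{lem:trap}
Let $\Omega$ be a ball. There is $\varepsilon>0$, depending only on $\Omega$, such that the following holds on every side of a regular polygon. If $\log q(z)-\log q(w)\ge\gamma-\varepsilon$, then $|w-z|\ge3D/4$ and $|z-z'|\le D/4$. Moreover, every $v$ in the support with $|v-z|\le D/4$ satisfies $|v'-z'|\le D/4$.
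\end{lemma}

\begin{proof}
Suppose not. Take counterexamples with $\varepsilon\to0$, and pass to a subsequence along which all the points involved converge in $\Omega$. In the limit, the right sides of \eqref{eq:two} and \eqref{eq:three} are at least $\gamma=2\ell(D)$. From \eqref{eq:two} we get $z=z'$ and $|w-z|=D$. So the first two conclusions hold eventually, and the third must fail.

The limit points therefore satisfy $|v-z|\le D/4\le|v'-z|$. Since $z$ and $w$ are antipodal and $v'$ lies in the ball,
\[
|w-v'|^2\le D^2-|v'-z|^2\le\tfrac{15}{16}D^2.
\]
As $\ell(t)/t^2$ is strictly increasing, \eqref{eq:three} now gives $\ell(D)\le\ell(w-v')+\ell(v-z)<\frac{15}{16}\ell(D)+\frac1{16}\ell(D)$, a contradiction.
\end{proof}

We may assume that $r$ is not constant. Take a regular polygon with $k\ge1$ sides, closed at $\mu$, whose lift ends at $\lambda[\mu,r]$. Each $X_i$ is a homeomorphism from $Q$ onto $\operatorname{supp}\mu_i$, and the first identity of \eqref{eq:radius} holds on all of $Q$. By invariance of domain, $X_i(Q^\circ)$ is open and $X_k(\partial Q)=\partial Q$.

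Choose $p\in Q^\circ$ with $r(X_k(p))=\max r$. For $x\in\partial Q$, define the deficit
\[
\Delta_i(x)\triangleq\gamma-\log q_i(X_{i-1}(p))+\log q_i(X_{i-1}(x))\ge0.
\]
Put $E=k-n(r)$. Since $r$ equals its minimum on $\partial Q$,
\begin{equation}\label{eq:deficit}
\sum_{i=1}^k\Delta_i(x)=\gamma E\qquad\text{for every }x\in\partial Q.
\end{equation}
Fix $x_0\in\partial Q$, and call side $i$ \emph{good} if $\Delta_i(x_0)\le\varepsilon$. At most $\gamma E/\varepsilon$ sides are not good.

Consider a maximal run of consecutive good sides, starting with side $i$. Put $z=X_{i-1}(p)$ and $w=X_{i-1}(x_0)$. The ray from $w$ through $z$, continued past $z$, leaves $X_{i-1}(Q^\circ)$ at a point $v=X_{i-1}(x_1)$ with $x_1\in\partial Q$. By Lemma \ref{lem:trap}, $|v-z|\le D-|w-z|\le D/4$.

Applying the lemma inductively, for every side $j$ of the run we have
\[
|X_{j-1}(x_1)-X_{j-1}(p)|\le D/4,\qquad|X_{j-1}(x_1)-X_j(p)|\le D/2.
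\]
Then \eqref{eq:two} gives $\Delta_j(x_1)\ge\gamma-2\ell(D/2)\ge3\gamma/4$. By \eqref{eq:deficit} for $x_1$, the run has at most $4E/3$ sides. There are at most $\gamma E/\varepsilon+1$ runs, so
\[
k\le\frac{\gamma E}{\varepsilon}+\Big(\frac{\gamma E}{\varepsilon}+1\Big)\frac{4E}{3}.
\]
Since $k\ge1$, this implies $E\ge c\sqrt k\ge c\sqrt{n(r)}$, with $c>0$ depending only on $\Omega$. \qed

\subsection{Proofs of Lemmas \ref{lem:side} and \ref{lem:families}}\label{pf:steps}

\begin{proof}[Proof of Lemma \ref{lem:side}]
Work on $\R^d\times(0,\infty)$ with the metric $r^2|dx|^2+dr^2$, and put $\Phi=r^2\varphi$. The maps $F_{t\varphi}(z)=\exp_z(t\nabla\Phi(z))$ are diffeomorphisms. By the method of characteristics, the formula
\[
\Phi_t\circ F_{t\varphi}=\Phi+\tfrac t2|\nabla\Phi|^2
\]
defines a smooth solution of $\partial_t\Phi_t+\frac12|\nabla\Phi_t|^2=0$, and $F_{t\varphi}$ is the flow of $\nabla\Phi_t$. By homogeneity $\Phi_t=r^2\varphi_t$, with $\varphi_t(x)$ smooth on $[0,1]\times\R^d$.

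The formula gives $1-2\varphi_1\circ T_\varphi=(1+2\varphi)/R_\varphi^2>0$. Running the geodesics backwards gives $F_{-t\varphi_1}=F_{(1-t)\varphi}\circ F_\varphi^{-1}$. Hence $F_\varphi^{-1}=F_{-\varphi_1}$ is a step.

Let $z_t$ be the geodesic between two points of $\cone_\Omega$ other than the apex. It avoids the apex, and
\[
\Phi_1(z_1)-\Phi_0(z_0)=\frac12\int_0^1\big(|\dot z_t|^2-|\dot z_t-\nabla\Phi_t(z_t)|^2\big)dt\le\frac12d_\cone(z_0,z_1)^2.
\]
Equality holds exactly when $z_1=F_\varphi(z_0)$. The inequality extends to the apex by continuity. The integral of its left side against a plan on the cone depends only on the two base measures. Thus a plan carried by the graph of $F_\varphi$ is optimal, and every optimal plan that avoids the apex is carried by this graph. This identifies the optimal pair.

The same argument applies on every subinterval of $[0,1]$, so the intermediate optimal maps are injective. The geodesic $(T_{t\varphi})_\#(R_{t\varphi}^2\nu)$ has the smooth velocity $(\nabla\varphi_t,\varphi_t)$. Its supports lie in the convex hull of $K\cup T_\varphi(K)$, a compact subset of $\Omega^\circ$. The side is therefore admissible.
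\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:families}]
(a) The Jacobian matrix of $T_{t\varphi}$ is $I+t\nabla^2\varphi+O(\varepsilon)$, with a constant depending on $c_2$. Also $I+t\nabla^2\varphi\ge\min\{1,c_1\}I$.

(b) Choose $u$ with $u'=\tan(\tau-\id)$, and put $\varphi=(e^{2u(s)}-1)/2$. Then $T_\varphi$ acts by $\tau$, and $\log R_\varphi=2u+\ell(\tau-\id)$. This gives the stated derivative, with a free constant in $u$. If $\tau_t$ denotes the action of $T_{t\varphi}$ on $s$, differentiation gives
\[
R_{t\varphi}^2\,\tau_t'=\det(I+tS),\qquad S=\begin{pmatrix}\varphi''+2\varphi&\varphi'\\ \varphi'&2\varphi\end{pmatrix}.
\]
The symmetric matrix $I+S$ has positive determinant and the positive diagonal entry $1+2\varphi$, so it is positive definite. Hence so is $I+tS$ for $t\in[0,1]$, and $\tau_t'>0$.

(c) Use the one-dimensional potential from (b) for an odd $\tau$ with $\tau(s)=\delta s$ on $[-D,D]$, normalized by $u(0)=0$. This potential is even, and analytic near zero, so $\varphi(|x-a|)$ is smooth. The associated maps act on the distance $s$ from $a$ by the odd diffeomorphisms $\tau_t$. Their Jacobian eigenvalues $\tau_t'(s)$ and $\tau_t(s)/s$ are positive, including at $s=0$. Integrating the formula in (b) gives the growth factor.
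\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}\label{pf:local}

We use the Nash-Moser theorem in the following form \citep[Theorem III.1.1.3]{hamilton}. Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space. If its derivative has a smooth tame family of right inverses, then $\mathcal P$ is locally surjective. On a compact manifold, spaces of smooth functions are tame, and nonlinear differential operators, composition, and inversion of diffeomorphisms are smooth tame maps \citep[Part II]{hamilton}.

Let $\mathbb T=\R^d/(2\pi\mathbb Z)^d$, into which $\Omega$ embeds. Identify a periodic cone map $(x,r)\mapsto(T(x),R(x)r)$ with $(T-\id,\log R)\in C^\infty(\mathbb T;\R^{d+1})$. For $C^2$-small $\varphi_i\in C^\infty(\mathbb T)$ the maps $F_{\varphi_i}$ are steps, and
\[
\mathcal P(\varphi_1,\dots,\varphi_m)\triangleq F_{\varphi_m}\circ\dots\circ F_{\varphi_1}
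\]
is smooth and tame.

\medskip
\noindent\textbf{The Linearization.} We use the orthonormal frame $(r^{-1}\partial_x,\partial_r)$. In this frame the gradient of $r^2f$ is $rJf$, where $Jf=(\nabla f,2f)$, and the Hessian of $\Phi=r^2\varphi$ is
\[
S_\varphi=\begin{pmatrix}\nabla^2\varphi+2\varphi I&\nabla\varphi\\ \nabla\varphi^\top&2\varphi\end{pmatrix}.
\]
Let $\kappa(z,z')=\frac12d_\cone(z,z')^2$. The map $F=F_\varphi$ satisfies $\nabla\Phi(z)+\nabla_z\kappa(z,F(z))=0$. Differentiate this identity in $z$, and separately along a variation $\delta\varphi$. This gives
\[
S_\varphi+\Hess_z\kappa+\kappa_{zz'}\,dF=0,\qquad\nabla(r^2\delta\varphi)+\kappa_{zz'}\,\delta F=0.
\]
The matrix $\kappa_{zz'}$ is invertible near the diagonal, so
\[
(dF)^{-1}\delta F=B_\varphi\nabla(r^2\delta\varphi),\qquad B_\varphi\triangleq(S_\varphi+\Hess_z\kappa)^{-1}.
\]
The matrix $B_\varphi$ is symmetric, and by homogeneity it depends only on $x$. Since $\Hess_z\kappa=I+O(d_\cone^2)$ at $r=1$, we have $B_{\varepsilon\varphi}=I-\varepsilon S_\varphi+O(\varepsilon^2)$ in $C^\infty(\mathbb T)$.

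Put $G_0=\id$ and $G_i=F_{\varphi_i}\circ G_{i-1}$. Define $f_i$ by $r^2f_i=(r^2\delta\varphi_i)\circ G_{i-1}$, which is an invertible change of unknown. At $r=1$, the chain rule gives
\[
(dG_m)^{-1}\delta G_m=\sum_{i=1}^mA_iJf_i,\qquad
A_i\triangleq(dG_{i-1})^{-1}(B_{\varphi_i}\circ G_{i-1})(dG_{i-1})^{-\top}.
\]
Each $A_i$ is a symmetric matrix field that depends smoothly and tamely on $(\varphi_1,\dots,\varphi_m)$.

\medskip
\noindent\textbf{A Right Inverse.} For a symmetric field $A=\left(\begin{smallmatrix}a&b\\ b^\top&c\end{smallmatrix}\right)$, define
\[
\xi(A)\triangleq(a,\;b,\;2b-\dv a,\;2c-\dv b),
\]
with values in $\mathcal V\triangleq\operatorname{Sym}_d\times\R^d\times\R^d\times\R$. The product rule gives
\[
AJf=\big(\dv(fa),\dv(fb)\big)+f\,\big(2b-\dv a,\;2c-\dv b\big).
\]
Consequently the pointwise linear system $\sum_if_i\,\xi(A_i)=(0,0,W)$ implies $\sum_iA_iJf_i=W$. Suppose that the vectors $\xi(A_i)(x)$ span $\mathcal V$ at every $x\in\mathbb T$, which is an open condition on the tuple. Then the least-norm solution of this system gives a smooth tame family of right inverses of $D\mathcal P$.

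\medskip
\noindent\textbf{The Base Point.} We compute
\[
\xi(S_\varphi)=(\nabla^2\varphi+2\varphi I,\;\nabla\varphi,\;-\nabla\Delta\varphi,\;4\varphi-\Delta\varphi).
\]
The trace of the first entry plus the last entry is $(2d+4)\varphi$. It follows that this linear function of the $3$-jet of $\varphi$ is onto $\mathcal V$. By compactness, there are $\psi_1,\dots,\psi_p\in C^\infty(\mathbb T)$, depending only on $d$, such that the $\xi(S_{\psi_j})$ span $\mathcal V$ at every point.

Put $m_0=2p+1$ and consider the tuple of potentials of the steps
\[
F_0,\;F_{\varepsilon\psi_1},\;F_{\varepsilon\psi_1}^{-1},\;\dots,\;F_{\varepsilon\psi_p},\;F_{\varepsilon\psi_p}^{-1}.
\]
These potentials are periodic and tend to zero in $C^\infty$ with $\varepsilon$. The product of the steps is the identity, and the fields $A_i$ include $I$ and every $B_{\varepsilon\psi_j}$. Since $\varepsilon^{-1}(\xi(I)-\xi(B_{\varepsilon\psi_j}))\to\xi(S_{\psi_j})$ uniformly, the spanning condition holds for all small $\varepsilon>0$.

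Apply the Nash-Moser theorem near this tuple. We conclude that for every $\eta>0$, all periodic cone maps in some $C^\infty$-neighborhood of the identity are products of $m_0$ steps whose partial products move base points by less than $\eta$.

Finally, let $Z=(X,\rho)$ and $Z_j=(X_j,\rho_j)$, and take $\eta=\operatorname{dist}(X(Q),\partial\Omega)$. Extend $X$ to an embedding of a neighborhood of $Q$ into $\Omega^\circ$. Extend $Z_j-Z$ with compact support in this neighborhood, using a fixed continuous linear extension operator \citep{seeley}. Composing with $X^{-1}$ and extending by zero gives elements of $C^\infty(\mathbb T;\R^{d+1})$ that tend to zero. The corresponding cone maps send $Z$ to $Z_j$, and for large $j$ they factor as above. \qed

\subsection{Proof of Proposition \ref{prop:move}}\label{pf:move}

Write $x=(y,s)$, where $s$ is the coordinate being changed. We first check the extension claim made before the proposition. Let $(y,s)\mapsto(y,S(y,s))$ be smooth on $Q$ with $\partial_sS>0$. Extend $\partial_sS$ to a smooth positive function equal to one outside a compact set, and extend $S(y,0)$ with compact support. Integration in $s$ extends $S-s$ to a bounded function $g_0$, compactly supported in $y$, with $\inf(1+\partial_sg_0)>0$. Multiplying $g_0$ by a sufficiently slowly varying cutoff in $s$ gives a slide.

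\medskip
\noindent\textbf{Reduction to Brenier Maps.} By a Brenier map we mean $\nabla\psi$, where $\psi\in C^\infty(\R^d)$ and $c_1I\le\nabla^2\psi\le c_2I$ for some $0<c_1<c_2$. Given the slide $(y,s)\mapsto(y,s+g(y,s))$, put
\[
H(y,s)=\frac{s^2}2+\int_{-\infty}^sg(y,t)\,dt,\qquad
\psi_\varepsilon(y,s)=\frac{|y|^2}2+\varepsilon^2H(y,s/\varepsilon),\qquad
P_\varepsilon(y,s)=(y,\varepsilon s).
\]
The Hessian of $\psi_\varepsilon$ is $\operatorname{diag}(I,1+\partial_sg(y,s/\varepsilon))+O(\varepsilon)$, uniformly on $\R^d$. So $\nabla\psi_\varepsilon$ is a Brenier map for small $\varepsilon$, as are $P_\varepsilon^{\pm1}$. Moreover,
\[
(P_\varepsilon^{-1}\circ\nabla\psi_\varepsilon\circ P_\varepsilon)(y,s)=\big(y+\varepsilon^2\nabla_yH(y,s),\;s+g(y,s)\big),
\]
which converges to the slide in $C^\infty$. An affine map with positive determinant is a product of five Brenier maps \citep{ballantine}. Hence a simple embedding is a $C^\infty(Q)$-limit of products of $m=3d+5$ Brenier maps.

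\medskip
\noindent\textbf{Passing to a Small Scale.} Suppose first that $X$ is exactly such a product. Translations can be absorbed into Brenier maps, so $\zeta\mapsto X(\zeta+a)-b$ is also a product $\nabla\psi_m\circ\dots\circ\nabla\psi_1$.

We may assume that $\nabla\psi_i=\id+\nabla u_i$ with $u_i\in C_c^\infty(\R^d)$. Indeed, multiply $\psi_i-|\zeta|^2/2$ by $\chi_p=\chi(p^{-1}\log(1+|\zeta|^2))$, where $0\le\chi\le1$ is a cutoff equal to one near zero. The new potential has Hessian $\chi_p\nabla^2\psi_i+(1-\chi_p)I+O(1/p)$. For large $p$ it is uniformly convex and unchanged on the compact sets that we use.

For small $\delta>0$, apply the following $m+3$ steps to $[\id,h]_a$.
\begin{enumerate}
\item Contract toward $a$ by the factor $\delta$, using Lemma \ref{lem:families}(c). The logarithmic growth of the particle $x$ tends to $-\ell(x-a)$ as $\delta\to0$.
\item Apply in turn the potentials $\delta^2u_i((\cdot-a)/\delta)$, which give steps by Lemma \ref{lem:families}(a). In the coordinate $\zeta=(\cdot-a)/\delta$, their transport maps tend to $\id+\nabla u_i$ and their growth factors tend to one.
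\item Translate by $b-a$, using Lemma \ref{lem:families}(b) with logarithmic growth $c$ at $a$. The logarithmic growth of every particle tends to $c$.
\item Apply the inverse of the contraction toward $b$. The positions tend to $X$, and the logarithmic growth tends to $\ell(X-b)$.
\end{enumerate}
By the explicit formulas for the steps, all these limits hold in $C^\infty(Q)$. All positions lie in $\Omega^\circ$ for small $\delta$. Thus $[X,h+c]_b$ belongs to the closure of the set of configurations within $m+3$ steps of $[\id,h]_a$. The same is then true for every simple $X$. Proposition \ref{prop:local} bounds the distance by $m+3+m_0$. \qed

\subsection{Proof of Proposition \ref{prop:growth}}\label{pf:growth}

Write $x=(y,s)$ with $s=x_d$, and $Q=Q'\times[0,\alpha_d]$. Constant potentials show that constant functions have cost at most one. If $G$ is a slide with $G(Q)\subset Q$, then Proposition \ref{prop:move} and \eqref{eq:rules}, applied to the chain $[\id,0]_a$, $[G,0]_a$, $[G,f\circ G]_a$, $[\id,f\circ G]_a$, give
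\begin{equation}\label{eq:conj}
\cost(f\circ G)\le\cost(f)+C.
\end{equation}

\medskip
\noindent\textbf{Part (a).} We may take $i=d$. Writing $f=(f+\gamma s/\alpha_d)-\gamma s/\alpha_d$ reduces us to the case $\partial_sf>0$. Put $k=\lceil\omega/\gamma\rceil+1$.

Choose $a,b\in\Omega^\circ$ with $D'=|b-a|$ close to $D$, taking $a<b$ if $d=1$. Put $e=(b-a)/D'$. Let $\tau$ be a time-$t$ map, with $t>0$, of a smooth vector field on $\R$ that is positive on $(0,D')$ and zero elsewhere. Consider the step of Lemma \ref{lem:families}(b). Its growth factor $R$ is nondecreasing. Since $\int_0^{D'}(\tau'-1)\tan(\tau-s)\,ds=0$,
\[
\log R(D')-\log R(0)=2\int_0^{D'}\tan(\tau(s)-s)\,ds\longrightarrow2\ell(D')\qquad(t\to\infty).
\]
The $k$-th iterate of the step has the nondecreasing logarithmic growth $L=\sum_{j<k}\log R\circ\tau^j$. Because $k\gamma>\omega$, we can fix $D'$ and $t$ so that $L(D')-L(0)>\omega$.

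Put $\iota(y,s)=a+se+\varepsilon Py$, where $P:\R^{d-1}\to e^\perp$ is a linear isometry chosen so that $\iota$ has positive determinant. For small $\varepsilon$, the set $\iota(Q'\times[0,D'])$ lies in $\Omega^\circ$. It is preserved by the step. Define
\[
\Lambda(y,s)\triangleq L(s)+\ell\big(\iota(y,s)-a\big)-\ell\big(\iota(y,\tau^k(s))-b\big).
\]
As $s$ increases, $\iota(y,s)$ moves away from $a$ and $\iota(y,\tau^k(s))$ moves closer to $b$. Hence $\partial_s\Lambda>0$ for $0<s<D'$. Also $\Lambda(y,0)\le L(0)$ and $\Lambda(y,D')\ge L(D')$.

Choose $c$ so that $f+c$ takes values in $(L(0),L(D'))$. The equation $\Lambda(y,S(y,s))=f(y,s)+c$ then defines a smooth function $S:Q\to(0,D')$ with $\partial_sS>0$. The embeddings $X=\iota(y,S)$ and $\widetilde X=\iota(y,\tau^k\circ S)$ are simple. By the definition of $\Lambda$, the $k$ steps send $[X,0]_a$ to $[\widetilde X,f+c]_b$. By Proposition \ref{prop:move}, these two configurations are within $C$ steps of $[\id,0]_a$ and $[\id,f]_a$, respectively. Thus $\cost(f)\le k+C$.

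\medskip
\noindent\textbf{Part (b).} In any dimension, let $V(f)=\sup_y\Var f(y,\cdot)$, and put
\[
\theta=\sqrt{(\partial_sf)^2+(\gamma/\alpha_d)^2},\qquad f_\pm(y,s)=\frac12\int_0^s(\theta\pm\partial_sf)(y,t)\,dt.
\]
Then $f=(f(y,0)+f_+)-f_-$ is a difference of two functions that increase in $s$. If $d=1$, their oscillations sum to $\int\theta\le\Var f+\gamma$, and (b) follows from (a). In general $0\le f_\pm\le V(f)+\gamma$, so
\begin{equation}\label{eq:vertical}
\cost(f)\le\big(\osc f+2V(f)\big)/\gamma+C.
\end{equation}

\medskip
\noindent\textbf{Part (c).} Put $\omega_1=\omega+\gamma$. After adding a constant, we may assume $0<f<\omega_1$ on $Q$. Extend $f$ to a function in $C_c^\infty(\R^d)$ with values in $[0,\omega_1]$. Write $y=(y_1,y')$.

The following construction places horizontal slabs side by side, and it is here that we need $d\ge2$. Let $J_l$ be finitely many disjoint compact intervals, and let $f_l\in C^\infty(\R^d)$. Choose disjoint intervals $[a_l,a_l+\varepsilon\alpha_1]\subset(0,\alpha_1)$. Choose cutoffs $0\le\zeta_l\le1$ with disjoint supports, with $\zeta_l=1$ on the $l$-th interval. Choose a smooth function $a(s)$ with values in $[\min a_l,\max a_l]$ that equals $a_l$ on $J_l$. Define on $Q$
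\begin{equation}\label{eq:spread}
G(y_1,y',s)=(\varepsilon y_1+a(s),y',s),\qquad
\widetilde f(y_1,y',s)=\sum_l\zeta_l(y_1)\,f_l\Big(\frac{y_1-a_l}{\varepsilon},y',s\Big).
\end{equation}
Then $G$ extends to a slide, $G(Q)\subset Q$, and $\widetilde f\circ G=f_l$ wherever $s\in J_l$. For each fixed $y$, at most one term of the sum is nonzero.

We first prove a bound with a nonoptimal constant. Let $\chi$ be a smooth nonnegative unimodal function supported in $[-3/4,3/4]$ whose integer translates sum to one. Put $\chi_l(s)=\chi(ps-l)$. For large $p$, the variation of $\chi_lf$ in $s$ is at most $2\omega_1+2\|\partial_sf\|_\infty/p\le3\omega_1$. Apply \eqref{eq:spread} with $f_l=\chi_lf$ and $J_l=\operatorname{supp}\chi_l$, over the even $l$ for which $J_l$ meets $[0,\alpha_d]$. We obtain
\[
\widetilde f\circ G=\sum_{l\text{ even}}\chi_lf\ \text{ on }Q,\qquad\osc\widetilde f\le\omega_1,\qquad V(\widetilde f)\le3\omega_1.
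\]
The odd indices are treated in the same way. By \eqref{eq:conj} and \eqref{eq:vertical}, every $f\in C^\infty(Q)$ therefore satisfies
\begin{equation}\label{eq:crude}
\cost(f)\le C(1+\osc f/\gamma).
\end{equation}

Now put $m=\lceil\sqrt{\omega_1/\gamma}\,\rceil$, and take $p\ge1/\alpha_d$ so large that $\|\partial_sf\|_\infty\le p\gamma$. The open sets
\[
W_i=\big\{s:\operatorname{dist}(ps-i/m,\mathbb Z)<1/(4m)\big\},\qquad i=1,\dots,m,
\]
are pairwise disjoint. For each $i$, the set $[0,\alpha_d]\setminus W_i$ is a finite union of disjoint compact intervals $J_l$ of length less than $1/p$. Pick $s_l\in J_l$, and apply \eqref{eq:spread} with $f_l(y,s)=f(y,s_l)/m$. This gives a slide $G_i$ and a function $\widetilde f_i$ with values in $[0,\omega_1/m]$ that does not depend on $s$. By part (a) and \eqref{eq:conj},
\[
\cost(\widetilde f_i\circ G_i)\le\frac{\omega_1}{m\gamma}+C.
\]
The difference $|f/m-\widetilde f_i\circ G_i|$ is at most $\gamma/m$ when $s\notin W_i$, and at most $\omega_1/m$ everywhere. Each $s$ lies in at most one $W_i$, so
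\[
\Big|f-\sum_{i=1}^m\widetilde f_i\circ G_i\Big|\le\gamma+\frac{\omega_1}m\qquad\text{on }Q.
\]
Applying \eqref{eq:crude} to this remainder and summing the costs, we conclude that
\[
\cost(f)\le\frac{\omega_1}\gamma+Cm+C\Big(1+\frac{\omega_1}{m\gamma}\Big)\le\frac\omega\gamma+C\big(1+\sqrt{\omega/\gamma}\big).
\]
\qed

\begin{thebibliography}{99}

\bibitem[Abdelgalil and Georgiou(2026a)]{ag1}
M.~Abdelgalil and T.~T. Georgiou. The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585, 2026a.

\bibitem[Abdelgalil and Georgiou(2026b)]{ag2}
M.~Abdelgalil and T.~T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026b.

\bibitem[Ballantine(1968)]{ballantine}
C.~S. Ballantine. Products of positive definite matrices. III. \emph{Journal of Algebra}, 10:174--182, 1968.

\bibitem[Carlier et~al.(2010)]{cgs}
G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 41(6):2554--2576, 2010.

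\bibitem[Chizat et~al.(2018)]{chizat}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard. An interpolating distance between optimal transport and Fisher--Rao metrics. \emph{Foundations of Computational Mathematics}, 18(1):1--44, 2018.

\bibitem[Gallou\"et and Vialard(2018)]{gv}
T.~Gallou\"et and F.-X. Vialard. The Camassa--Holm equation as an incompressible Euler equation: a geometric point of view. \emph{Journal of Differential Equations}, 264(7):4199--4234, 2018.

\bibitem[Gromov(1986)]{gromov}
M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Hamilton(1982)]{hamilton}
R.~S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bulletin of the American Mathematical Society}, 7(1):65--222, 1982.

\bibitem[Knothe(1957)]{knothe}
H.~Knothe. Contributions to the theory of convex bodies. \emph{Michigan Mathematical Journal}, 4:39--52, 1957.

\bibitem[Kolmogorov(1957)]{kolmogorov}
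A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

\bibitem[Kondratyev et~al.(2016)]{kmv}
S.~Kondratyev, L.~Monsaingeon, and D.~Vorotnikov. A new optimal transport distance on the space of finite Radon measures. \emph{Advances in Differential Equations}, 21:1117--1164, 2016.

\bibitem[Liero et~al.(2016)]{lms16}
M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal transport in competition with reaction: the Hellinger--Kantorovich distance and geodesic curves. \emph{SIAM Journal on Mathematical Analysis}, 48(4):2869--2911, 2016.

\bibitem[Liero et~al.(2018)]{lms18}
M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Inventiones Mathematicae}, 211(3):969--1117, 2018.

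\bibitem[Saidi et~al.(2026)]{smg}
T.~L. Saidi, G.~Mena, and F.~Gunsilius. On the differential-geometric equivalence of Hellinger-Kantorovich and cone-Wasserstein spaces. arXiv:2605.24329, 2026.

\bibitem[Schiebinger et~al.(2019)]{schiebinger}
G.~Schiebinger et~al. Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. \emph{Cell}, 176(4):928--943, 2019.

\bibitem[Seeley(1964)]{seeley}
R.~T. Seeley. Extension of $C^\infty$ functions defined in a half space. \emph{Proceedings of the American Mathematical Society}, 15:625--626, 1964.

\end{thebibliography}

\end{document}
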